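# All Pairwise SimRanks and Meeting Times from a Nearly Linear-Time Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoSimRank and SimRank compare two nodes through the meetings of two random walks, discounted by a damping factor $c$. As $c\to1$, SimRank encodes the expected meeting time of the walks. Existing methods pay either polynomially for the horizon $L=1/(1-c)$ or at least quadratically for the number of nodes $n$. We show that neither cost is necessary on undirected graphs. Given a weighted graph with $m$ edges, our algorithm RPMT runs in $\tilde O(m/\epsilon^2)$ time, with only polylogarithmic dependence on $L$. It maps the nodes to $O(\epsilon^{-2}\log n)$ dimensions so that every squared distance equals one minus the SimRank value up to *relative* error $\epsilon$. The same bounds hold for all pairwise expected meeting times. The main ingredient is a stability theorem, valid for every Markov chain: the diagonal correction that turns CoSimRank into SimRank is determined entrywise by multiscale equations that random projection can evaluate. For directed graphs, this theorem reduces high-precision all pairwise SimRank, for any $c$, to polylogarithmically many matrix multiplications.

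**Keywords:** SimRank, CoSimRank, meeting time, random projection.

## 1 Introduction

CoSimRank [14] counts all meetings of two random walks, whereas SimRank [8] counts only the first. Both discount a meeting at time $t$ by $c^t$, so they examine the graph up to the horizon $L=1/(1-c)$. Long horizons are needed to compare distant nodes. They also lead to the expected meeting time, the quantity through which population structure enters evolutionary dynamics on graphs [1].

Yang and Xiao [19] observed that CoSimRank is a Gram matrix and compressed it by random projection. Their algorithm RPCS takes near-quadratic time for constant $c$ and $\epsilon$, but it processes the walk one step at a time. Co-Simmate [20] skips ahead by repeated squaring, at the price of dense matrix products. Neither handles first meetings. This raises the question of whether one can combine a short embedding, independence of the horizon, and the first-meeting constraint.

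For commute times, which involve a single walker, Spielman and Srivastava [15] construct such an embedding in $\tilde O(m/\epsilon^2)$ time. Meeting times involve two walkers and are defined by a linear system with $n^2$ unknowns. A recent algorithm of McAvoy [11] solves this system in near-cubic time. To our knowledge, no nearly linear-time $(1\pm\epsilon)$-approximation was known on general graphs, even for one pair.

We prove that meeting times, and SimRank at every horizon, admit the same bounds as commute times (Theorems 2 and 3). The algorithm, RPMT (Random Projection for Meeting Times), never forms the system on pairs.

The obstacle is a vector $\mathbf q$ of $n$ escape probabilities. SimRank is CoSimRank with node $x$ weighted by $\mathbf q(x)$, and we need every weight to small relative error. The usual equation for $\mathbf q$ is ill-conditioned, and random projection evaluates it only approximately. We replace it by one equation per node and dyadic time scale. Using Burkholder's inequality for martingale transforms, we show that these equations amplify relative errors by only a polylogarithmic factor (Theorem 1).

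Section 2 defines the problem and Section 3 reviews earlier work. Section 4 presents and analyzes RPMT. Section 5 treats meeting times and directed graphs, and Section 6 concludes.

## 2 Preliminary

### 2.1 Notations and Terminology

Let $G$ have $n$ nodes and $m$ edges with weights in $[1,W]$. Self-loops are allowed, and every node has an outgoing edge. Let $\mathbf A$ be the weighted adjacency matrix, $\mathbf D$ the diagonal out-degree matrix, and $\mathbf P=\mathbf D^{-1}\mathbf A$. Walks follow outgoing edges; the convention of [8] is obtained by reversing all edges.

Inequalities, absolute values and square roots of vectors are entrywise. We write $\circ$ for the entrywise product and $\mathbf M^{\circ2}=\mathbf M\circ\mathbf M$.

We count arithmetic operations on real numbers. Put $N=nWL/\epsilon$. The notation $\tilde O$ hides factors polylogarithmic in $N$. An additive error or a probability is *negligible* if it can be made smaller than any fixed power of $1/N$ within the stated time. Table 1 defines the remaining symbols.

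**Table 1. Frequently used notations.**

| Notation | Description |
|---|---|
| $c,\ L$ | The damping factor $c\in(0,1)$ and the horizon $1/(1-c)$. |
| $b,\ \mathbf B$ | $b=\sqrt c$ and $\mathbf B=b\mathbf P$. |
| $h$ | A power of two, $h=O(L\log N)$, such that $b^h\le1/2$ is negligible. |
| $\mathcal T,\ \Lambda$ | $\mathcal T=\{1,2,4,\dots,h\}$ and $\Lambda=2+\log_2\max\{h,L\}$. |
| $\mathbf K_t,\ \mathbf K$ | $\mathbf K_t=\sum_{0\le s<t}(\mathbf B^s)^{\circ2}$ and $\mathbf K=\mathbf K_\infty$. |
| $\mathbf R_t$ | $(\mathbf I-\mathbf B^t)\mathbf K$. |

A *$\mathbf B$-walk* dies with probability $1-b$ at each step and otherwise moves according to $\mathbf P$. Two walks *meet* when they are alive at the same node at the same time. Vectors take the value $0$ at a dead walker.

### 2.2 Problem Definition

**Definition 1.** Let $T_{uv}\ge0$ be the first meeting time of independent $\mathbf P$-walks from $u$ and $v$. The SimRank matrix, the expected meeting time and the CoSimRank matrix are
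$$\mathbf S[u,v]=\mathbb E\,c^{T_{uv}},\qquad M(u,v)=\mathbb E\,T_{uv},\qquad \mathbf C=\sum_{t\ge0}\mathbf B^t(\mathbf B^t)^\top .$$
Equivalently, $\mathbf S[u,v]$ is the probability that independent $\mathbf B$-walks from $u$ and $v$ meet.

**Definition 2.** For $\epsilon\in(0,1/2]$, a matrix $\mathbf H$ with $n$ rows is an *$\epsilon$-approximate SimRank embedding* if, for all $u,v$,
$$\|\mathbf H[u]-\mathbf H[v]\|^2\in(1\pm\epsilon)\,(1-\mathbf S[u,v]).$$

This implies absolute error $\epsilon$ in every SimRank value. Unlike an absolute guarantee, it remains informative as $c\to1$.

Start two independent $\mathbf B$-walks at $x$. Let $\mathbf q(x)$ be the probability that they meet at no positive time, and let $\mathbf F[x,z]$ be the probability that their first meeting at a positive time is at $z$. Put $\boldsymbol\phi_t=\mathbf K_t\mathbf q$. Then $1-c\le\mathbf q\le1$, and $0=\boldsymbol\phi_0\le\boldsymbol\phi_1=\mathbf q\le\boldsymbol\phi_2\le\cdots$. The following facts are standard; see [6,10,17].

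**Lemma 1.**

(a) $\mathbf S=\sum_{t\ge0}\mathbf B^t\operatorname{diag}(\mathbf q)(\mathbf B^t)^\top$, $\ \mathbf K\mathbf q=\mathbf 1$, and $(\mathbf I-\mathbf F)\mathbf K=\mathbf I$.

(b) There is a random $\boldsymbol\sigma\in\{\pm1\}^n$ with $\mathbb E\,\boldsymbol\sigma\boldsymbol\sigma^\top=\mathbf S$. It satisfies $\boldsymbol\phi_t=\mathbf 1-\mathbb E(\mathbf B^t\boldsymbol\sigma)^{\circ2}$.

*Proof.* Conditioning on the first step gives $\mathbf S=\mathbf B\mathbf S\mathbf B^\top+\operatorname{diag}(\mathbf q)$. Iterating gives the series, whose diagonal is $\mathbf K\mathbf q=\mathbf 1$. The entry $\mathbf K[x,z]$ is the expected number of meetings at $z$ of two walks from $x$, so $\mathbf K=\mathbf I+\mathbf F\mathbf K$.

For (b), run $\mathbf B$-walks from all nodes, merge walkers when they meet, and give each resulting class an independent fair sign. Iterating the recurrence $t$ times gives $1=\boldsymbol\phi_t(x)+(\mathbf B^t\mathbf S(\mathbf B^t)^\top)[x,x]$. ∎

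Since $\mathbf S$ has unit diagonal, part (a) yields
$$1-\mathbf S[u,v]=\frac12\sum_{t\ge0}\sum_x\mathbf q(x)\big(\mathbf B^t[u,x]-\mathbf B^t[v,x]\big)^2. \tag{1}$$
All terms are nonnegative. An entrywise relative approximation of $\mathbf q$ therefore preserves every $1-\mathbf S[u,v]$ to the same relative error.

## 3 Related Work

**Table 2. Guarantees with the horizon made explicit.**

| Name | Graphs | Output | Time |
|---|---|---|---|
| Co-Simmate [20] | directed | CoSimRank, absolute error $\epsilon$ | $\tilde O(1)$ matrix products |
| RPCS [19] | directed | CoSimRank, absolute error $\epsilon L$ | $\tilde O(n^2L/\epsilon^2)$ |
| SLING [17] | directed | SimRank index, absolute error $\epsilon$ | $\tilde O(m/\epsilon+n/\epsilon^2)\cdot\mathrm{poly}(L)$ |
| McAvoy [11] | undirected | meeting times, direct solution | $\tilde O(n^3)$ |
| Theorems 2, 3 | undirected | embedding of $1-\mathbf S$ or $M$, relative error $\epsilon$ | $\tilde O(m/\epsilon^2)$ |
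| Theorem 2 | undirected | embedding of CoSimRank, absolute error $\epsilon L$ | $\tilde O(m/\epsilon^2)$ |
| Theorem 4 | directed | all of $1-\mathbf S$, relative error $\epsilon$ | $\tilde O(1)$ matrix products |

**CoSimRank.** The last step of RPMT is the projection idea of RPCS, applied to a reweighted Gram matrix at a few selected times. CoSimRank values range up to $L$, so Table 2 compares the two projections at error $\epsilon L$.

**SimRank.** The linearization in Lemma 1 is due to Maehara, Kusumoto and Kawarabayashi [10]. The description by $\sqrt c$-walks is due to Tian and Xiao [17], and merging walks were used by Fogaras and Rácz [6]. The vector $\mathbf q$ has been computed by iterative solvers [10,13] and by simulation [17,18]. These methods advance walks step by step, so their cost is polynomial in $L$. Berezin et al. [2] give heuristics for finding low-rank entrywise approximations of SimRank.

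**Numerical tools.** Combining random projection with fast linear solvers goes back to [15]. Lemma 4 is an integer-node version of the quadrature approach to Sylvester equations [7]. Lemma 5 is a discrete-time version of the heat-kernel method of Orecchia, Sachdeva and Vishnoi [12]. These tools suffice for CoSimRank. Our main contribution is the recovery of $\mathbf q$.

## 4 The RPMT Algorithm

The equation $\mathbf K\mathbf q=\mathbf 1$ cannot be used directly. On a long cycle, $\mathbf q(x)$ is of order $L^{-1/2}$, and doubling one entry changes $\mathbf K\mathbf q$ by only $O(L^{-1/2}\log L)$. We instead use its consequences
$$\mathbf R_\tau\mathbf q=(1-b^\tau)\mathbf 1,\qquad\tau\in\mathcal T, \tag{2}$$
and measure the error of equation $(\tau,x)$ against $\boldsymbol\phi_\tau(x)$. Section 4.2 shows that this accuracy suffices, and Section 4.3 shows that random projection attains it.

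### 4.1 Main Algorithm

Algorithm 1 doubles the horizon repeatedly, using each estimate of $\mathbf q$ as the starting point for the next. It then projects the vectors appearing in (1).

> **Algorithm 1: RPMT.** Input: undirected $G$, $c$, $\epsilon$.
>
> 1. Set $\mathbf y\gets\mathbf 1$ and $c'\gets0$.
> 2. While $c'<c$, set $c'\gets\min\{c,(1+c')/2\}$ and $\mathbf y\gets\mathsf{Refine}(c',\mathbf y,\epsilon/4)$.
> 3. Let $(a_j,\omega_j)$ be the rule of Lemma 4 for length $h$. Set $d=\Theta(\epsilon^{-2}\log n)$.
> 4. Draw independent $n\times d$ standard Gaussian matrices $\mathbf T_j$.
> 5. Return $\mathbf H=(2d)^{-1/2}\sum_j\sqrt{\omega_j}\,\mathbf B^{a_j}\operatorname{diag}(\sqrt{\mathbf y})\,\mathbf T_j$.

Algorithm 2 halves its error in each round by solving (2) approximately with multiplicative weights. Within it, all symbols refer to the damping factor passed to it. The matrix $\boldsymbol\Gamma$ is never formed; its products are estimated by Lemma 6.

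> **Algorithm 2: Refine.** Input: $c$, a vector $\mathbf w$ with $\mathbf w/3\le\mathbf q\le2\mathbf w$, and $\epsilon$.
>
> 1. For $\tau\in\mathcal T$, compute $\mathbf v_\tau$ within a factor $2$ of $\mathbf K_\tau\mathbf w$.
> 2. Define $\boldsymbol\Gamma[(\pm,\tau,x),z]=\pm\mathbf R_\tau[x,z]\,\mathbf w(z)/\mathbf v_\tau(x)$.
> 3. Set $\gamma\gets(168\cdot48\Lambda^3)^{-1}$, $k^*\gets\lceil1800\gamma^{-2}\ln(2n|\mathcal T|)\rceil$, $\mathbf y\gets\mathbf w$, $\rho\gets1$.
> 4. While $\rho>\epsilon/3$:
>    - Compute $\hat{\mathbf g}$ within $\ell_\infty$ error $\gamma$ of $\mathbf g(\pm,\tau,x)=\pm\dfrac{1-b^\tau-(\mathbf R_\tau\mathbf y)(x)}{\rho\,\mathbf v_\tau(x)}$.
>    - For $k=1,\dots,k^*$:
>      - let $\mathbf p_k$ be the distribution proportional to $\exp\big(\frac{\gamma}{900}\sum_{j<k}\boldsymbol\ell_j\big)$;
>      - compute $\mathbf a_k$ within $\ell_1$ error $\gamma$ of $\boldsymbol\Gamma^\top\mathbf p_k$, and set $\mathbf z_k\gets-\operatorname{sign}(\mathbf a_k)$;
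>      - compute $\boldsymbol\ell_k$ within $\ell_\infty$ error $\gamma$ of $\boldsymbol\Gamma\mathbf z_k-\hat{\mathbf g}$.
>    - Let $\bar{\mathbf z}$ be the average of the $\mathbf z_k$. Set $\mathbf y\gets\mathbf y+\rho\,\mathbf w\circ\bar{\mathbf z}$ and $\rho\gets\rho/2$.
> 5. Return $\mathbf y$.

### 4.2 Stability of the Multiscale Equations

In this subsection $G$ may be directed. Fix a node $x$, let $X,Y$ be independent $\mathbf B$-walks from $x$, and let $T$ be their first positive meeting time. Thus $\mathbb P[T=\infty]=\mathbf q(x)$. The walks continue after $T$.

Lemma 1(b) and Jensen's inequality give
$$\mathbf B^a\boldsymbol\phi_t\le\boldsymbol\phi_{a+t},\qquad\boldsymbol\phi_t\ge(1-c^t)\mathbf 1. \tag{3}$$
In particular, $\boldsymbol\phi_{t-s}(X_s)$ is a supermartingale in $s\in[0,t]$.

We use Burkholder's weak-type inequality [3]. If $0=f_0,f_1,\dots,f_k$ is a real martingale and $e_j\in\{0,1\}$ are constants, then for all $\lambda>0$,
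$$\mathbb P\Big[\Big|\sum_je_j(f_j-f_{j-1})\Big|\ge\lambda\Big]\le\frac{2\,\mathbb E|f_k|}{\lambda}. \tag{4}$$
It lets us show that two independent martingales that almost always end up equal cannot have moved far.

**Lemma 2.** Let $\beta=4(1+\ln L)$. For $1\le s\le t$ and $\theta=\min\{s,T\}$,
$$\mathbb E\big|\boldsymbol\phi_{t-\theta}(X_\theta)-\boldsymbol\phi_t(x)\big|\le\beta\,\mathbf q(x).$$

*Proof.* Draw $\boldsymbol\sigma$ from Lemma 1(b), independently of the walks. For $0\le j\le t$, let $Z_j=(\mathbf B^{t-j}\boldsymbol\sigma)(X_j)$ while $X$ is alive. When $X$ dies, set $Z$ to a fresh fair sign and keep it fixed. Define $Z'$ from $Y$ in the same way. Given $\boldsymbol\sigma$, these are independent martingales in $[-1,1]$ with the same initial value.

Reveal $\boldsymbol\sigma$ first. Then reveal the steps alternately, one of $X$ and one of $Y$. Let $f$ start at $0$ and have the successive increments
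$$\mathbb 1[j\le T]\,(Z_j-Z_{j-1}),\qquad-\mathbb 1[j\le T]\,(Z'_j-Z'_{j-1}),\qquad j=1,\dots,t.$$
The event $\{j\le T\}$ is known before either $j$-th step, so $f$ is a martingale. If $T\le t$, then $Z_T=Z'_T$. Hence $f_{2t}=\mathbb 1[T>t]\,(Z_t-Z'_t)$.

Condition on the walks up to time $t$, with $T>t$. If both are alive, the mean of $|Z_t-Z'_t|$ is $1-\mathbf S[X_t,Y_t]$. Otherwise it is $1$. In both cases it equals the conditional probability that $T=\infty$. Therefore $\mathbb E|f_{2t}|=\mathbf q(x)$.

The difference $Z_\theta-Z_0$ is the sum of the first $s$ odd-numbered increments of $f$. By (4),
$$\mathbb E|Z_\theta-Z_0|\le\int_0^2\min\Big\{1,\frac{2\mathbf q(x)}\lambda\Big\}\,d\lambda=2\mathbf q(x)\Big(1+\ln\frac1{\mathbf q(x)}\Big)\le\frac\beta2\,\mathbf q(x).$$
Given the walks, $1-Z_\theta^2$ has mean $\boldsymbol\phi_{t-\theta}(X_\theta)$ and $1-Z_0^2$ has mean $\boldsymbol\phi_t(x)$. The claim follows from $|Z_\theta^2-Z_0^2|\le2|Z_\theta-Z_0|$. ∎

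**Lemma 3.** Let $E(s,t)=\mathbb E\big[\mathbb 1[T>s]\,\boldsymbol\phi_{t-s}(X_s)\big]$.

(a) For every $s\ge0$, $E(s,s+1)\le2\mathbf q(x)$.

(b) If $1\le s\le t$ and $\boldsymbol\phi_t(x)\le2\boldsymbol\phi_s(x)$, then $E(s,t)\le3\beta\mathbf q(x)$.

*Proof.* (a) We have $E(0,1)=\mathbf q(x)$. Let $s\ge1$. For $u\ne v$, the term $t=0$ of (1) gives $\mathbf q(u)\le2(1-\mathbf S[u,v])$. Hence on $\{T>s\}$, the value $\boldsymbol\phi_1(X_s)=\mathbf q(X_s)$ is at most twice the conditional probability that $T=\infty$. This also holds if either walker is dead. Now take expectations.

(b) Apply Lemma 2 with both times equal to $s$. Since $\boldsymbol\phi_0=0$, it gives $\mathbb P[T>s]\,\boldsymbol\phi_s(x)\le\beta\mathbf q(x)$. Applying it with $s$ and $t$ gives
$$E(s,t)\le\mathbb P[T>s]\,\boldsymbol\phi_t(x)+\beta\mathbf q(x)\le3\beta\mathbf q(x).\qquad∎$$

**Theorem 1 (Stability).** Let $\mathbf P$ be any stochastic matrix and let $\boldsymbol\delta\in\mathbb R^n$. If $|\mathbf R_\tau\boldsymbol\delta|\le\eta\,\boldsymbol\phi_\tau$ for all $\tau\in\mathcal T$, then
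$$|\boldsymbol\delta|\le48\Lambda^3\eta\,\mathbf q.$$

*Proof.* Put $\boldsymbol\xi=\mathbf K\boldsymbol\delta$ and $\mathbf r_t=\mathbf R_t\boldsymbol\delta=\boldsymbol\xi-\mathbf B^t\boldsymbol\xi$.

*Step 1: extending the hypothesis to all times.* We claim that
$$|\mathbf r_t|\le2\Lambda\eta\,\boldsymbol\phi_t\qquad\text{for all }t\ge0. \tag{5}$$
For $t<h$, the binary expansion of $t$ writes $\mathbf r_t$ as a sum of at most $\log_2h$ terms $\mathbf B^a\mathbf r_\tau$ with $\tau\in\mathcal T$ and $a+\tau\le t$. By (3), each has absolute value at most $\eta\boldsymbol\phi_t$.

For $t\ge h$, the hypothesis at $\tau=h$ gives $\|\boldsymbol\xi\|_\infty\le\eta+\|\boldsymbol\xi\|_\infty/2$. Thus $\|\boldsymbol\xi\|_\infty\le2\eta$ and $|\mathbf r_t|\le3\eta$. Since $\boldsymbol\phi_t\ge3/4$ by (3), and $\Lambda\ge2$, inequality (5) follows.

*Step 2: one time window.* For $s\le t$, the strong Markov property gives
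$$\mathbb E\big[\boldsymbol\xi(X_{s\wedge T})-\boldsymbol\xi(X_{t\wedge T})\big]=\mathbb E\big[\mathbb 1[T>s]\,\mathbf r_{t-s}(X_s)\big]-\mathbb E\big[\mathbb 1[s<T\le t]\,\mathbf r_{t-T}(X_T)\big].$$
Optional stopping for the supermartingale in (3) gives
$$\mathbb E\big[\mathbb 1[s<T\le t]\,\boldsymbol\phi_{t-T}(X_T)\big]\le E(s,t).$$
Together with (5), this shows
$$\Big|\mathbb E\big[\boldsymbol\xi(X_{s\wedge T})-\boldsymbol\xi(X_{t\wedge T})\big]\Big|\le4\Lambda\eta\,E(s,t). \tag{6}$$

*Step 3: few windows cover all times.* Partition time into alternating short and long windows, starting with the short window $[0,1]$. A short window has length one. A long window starting at $s$ ends at the largest $t\ge s$, possibly infinite, with $\boldsymbol\phi_t(x)\le2\boldsymbol\phi_s(x)$.

The value $\boldsymbol\phi_s(x)$ more than doubles between the starts of consecutive long windows, and it lies in $[1/L,1]$. So there are at most $\Lambda$ windows of each kind.

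Truncate the windows at a finite time $t^*$ and sum (6). By Lemma 3 and $2+3\beta\le12\Lambda$,
$$\big|\boldsymbol\xi(x)-\mathbb E\,\boldsymbol\xi(X_{t^*\wedge T})\big|\le4\Lambda\eta\cdot\Lambda(2+3\beta)\,\mathbf q(x)\le48\Lambda^3\eta\,\mathbf q(x).$$
The walk $X$ dies almost surely, so the expectation tends to $(\mathbf F\boldsymbol\xi)(x)$ as $t^*\to\infty$. Finally, $\boldsymbol\xi-\mathbf F\boldsymbol\xi=\boldsymbol\delta$ by Lemma 1(a). ∎

### 4.3 Evaluating the Equations by Random Projection

Now let $G$ be undirected, so that $\mathbf D^{1/2}\mathbf P\mathbf D^{-1/2}$ is symmetric. Then
$$\mathbf B^t=\sum_{i=1}^n\lambda_i^t\,\boldsymbol\Pi_i,\qquad\lambda_i\in[-1,1], \tag{7}$$
where the entries of each $\boldsymbol\Pi_i$ have absolute value at most $\sqrt{nW}$. We first replace long sums over time by short sums with nonnegative weights.

**Lemma 4.** Let $\tau\le h$ be a power of two. In $\tilde O(1)$ time one can find $\tilde O(1)$ integers $a_j\in[0,\tau)$ and weights $\omega_j\ge0$ such that
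$$\sum_{a=0}^{\tau-1}\lambda^a\mu^{\tau-1-a}-\sum_j\omega_j\lambda^{a_j}\mu^{\tau-1-a_j}$$
is negligible, uniformly over $\lambda,\mu\in[-1,1]$.

*Proof.* Fix $k=\Theta(\log N)$. On an arithmetic progression with $2^i$ points, there is a nonnegative rule with at most $k+1$ nodes that sums every polynomial of degree at most $k$ exactly. To construct it, take the rule for the first half together with its translate. Then reduce the support to $k+1$ nodes by Carathéodory's theorem. Each doubling costs $\mathrm{poly}(k)$ operations.

Keep the points $0$ and $\tau-1$. Divide the others into blocks $[A,2A)$ for $A=1,2,4,\dots,\tau/4$, and the mirror images of these blocks. Split each block by parity and use the rule above on each part.

If $\lambda\mu=0$, the summand vanishes on the blocks. Otherwise, on one parity class it is a fixed sign times $|\lambda|^a|\mu|^{\tau-1-a}$. This function of $a$ is analytic and bounded by $1$ on the complex disc $|a-3A/2|\le3A/2$. Its Taylor polynomial of degree $k$ therefore has error at most $3^{-k}$ on $[A,2A)$. The mirrored blocks are symmetric. The weights sum to $\tau$, so the total error is at most $2\tau3^{-k}$. ∎

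**Lemma 5.** For $t\le2h$, the matrices $\mathbf B^t$ and $(\mathbf B^t)^\top$ can be applied to a unit vector in $\tilde O(m)$ time, with negligible error and failure probability.

*Proof.* Since $\mathbf P^\top=\mathbf D\mathbf P\mathbf D^{-1}$, it suffices to apply $(\mathbf P^2)^s$. Let $k=\Theta(\log N)$ and $r=100k$. If $s<r$, multiply directly. Otherwise let $\Psi_k$ be the Taylor polynomial of degree $k$ at $0$ of
$$\Psi(z)=(1+z/r)^r(1-z/s)^s.$$
The inequality $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ gives $|\Psi(z)|\le e^{|z|^2/r}$. By Cauchy's estimate on $|z|=10k$, the $j$-th coefficient of $\Psi$ has absolute value at most $e^k(10k)^{-j}$. We claim that
$$\big|(1-z/s)^s-(1+z/r)^{-r}\Psi_k(z)\big|\le(k+2)\,0.55^k\qquad(0\le z\le s).$$
For $z\le2k$, the Taylor remainder is at most $(e/5)^k$. For $z=vk$ with $v>2$, the first term is at most $e^{-2k}$. The second has absolute value at most
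$$(k+1)\big[e\max\{1,v/10\}(1+v/100)^{-100}\big]^k.$$
The bracket decreases in $v$ and is below $0.4$ at $v=2$. This proves the claim.

Substitute $s(\mathbf I-\mathbf P^2)$, whose eigenvalues lie in $[0,s]$, for $z$. Each factor $(1+z/r)^{-1}$ becomes
$$\frac r{r+s}\,(\mathbf D-\alpha\mathbf A)^{-1}\mathbf D\,(\mathbf D+\alpha\mathbf A)^{-1}\mathbf D,\qquad\alpha=\sqrt{s/(r+s)}.$$
Both systems are symmetric and diagonally dominant. Such systems can be solved to relative error $\zeta$ in the energy norm in $\tilde O(m\log(1/\zeta))$ time [16]. Errors are amplified by at most $\exp(O(\log^2N))$ in this computation, so $\log(1/\zeta)=O(\log^2N)$ suffices. ∎

The next lemma writes $\mathbf R_\tau$ as a difference of two nonnegative matrices. Each is a sum of squares, and each has the scale $\boldsymbol\phi_\tau$ required by Theorem 1.

**Lemma 6.** For $\tau\in\mathcal T$, we have $\mathbf R_\tau=\mathbf K_\tau-\mathbf N_\tau$, where $\mathbf N_\tau\ge0$ entrywise and $\mathbf N_\tau\mathbf q\le\boldsymbol\phi_\tau$.

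Let $\mathbf f\ge0$ have entries at most $\mathrm{poly}(N)$, and let $\eta\in(0,1)$. Each of $\mathbf K_\tau\mathbf f$, $\mathbf N_\tau\mathbf f$, $\mathbf K_\tau^\top\mathbf f$ and $\mathbf N_\tau^\top\mathbf f$ can be estimated entrywise to relative error $\eta$ in $\tilde O(m/\eta^2)$ time, up to negligible additive error and failure probability.

*Proof.* Splitting the series for $\mathbf K$ at time $\tau$ gives the identity, with
$$\mathbf N_\tau=\sum_{s\ge0}\Big[\mathbf B^\tau(\mathbf B^s)^{\circ2}-(\mathbf B^{s+\tau})^{\circ2}\Big].$$
Each term is nonnegative by Jensen's inequality. By (2), $\mathbf N_\tau\mathbf q=\boldsymbol\phi_\tau-(1-b^\tau)\mathbf 1\le\boldsymbol\phi_\tau$.

Define a linear map $\nabla$ with one row for each arc $(x,z)$ and one row $(x,\dagger)$ for each node:
$$(\nabla\mathbf f)(x,z)=\sqrt{\mathbf B[x,z]}\,\big(\mathbf f(z)-(\mathbf B\mathbf f)(x)\big),\qquad(\nabla\mathbf f)(x,\dagger)=\sqrt{1-b}\,(\mathbf B\mathbf f)(x).$$
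Let $\mathbf J$ sum the rows with the same first coordinate. Both maps and their transposes can be applied in $O(m)$ time. Expanding the squares gives $\mathbf J(\nabla\mathbf f)^{\circ2}=\mathbf B\mathbf f^{\circ2}-(\mathbf B\mathbf f)^{\circ2}$ for every $\mathbf f$. Telescoping then yields
$$\mathbf N_\tau=\sum_{a=0}^{\tau-1}\sum_{s\ge0}\mathbf B^a\,\mathbf J\,\big(\nabla\mathbf B^{\tau-1-a+s}\big)^{\circ2}. \tag{8}$$
The terms with $s\ge h$ contribute at most $Lc^h$ to any entry, which is negligible.

By (7), each entry of the summand in (8) is a linear combination of functions $\lambda^a\mu^{\tau-1-a}\mu^s$ with $\lambda,\mu\in[-1,1]$. The coefficients do not depend on $a$ or $s$, and their absolute values sum to $\mathrm{poly}(N)$. We may therefore apply Lemma 4 to the sum over $a$, and to the sum over $s<h$ with one base equal to $1$. The same argument applies to $\mathbf K_\tau$.

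Up to negligible error, both matrices are thus nonnegative combinations of $\tilde O(1)$ matrices $\mathbf U\mathbf V^{\circ2}$. Here $\mathbf U\ge0$, and by Lemma 5 the maps $\mathbf U$, $\mathbf V$ and their transposes can be applied in $\tilde O(m)$ time.

For a standard Gaussian vector $\mathbf t$, the $i$-th coordinate of $\mathbf V(\sqrt{\mathbf f}\circ\mathbf t)$ is a centered Gaussian with variance $(\mathbf V^{\circ2}\mathbf f)(i)$. Averaging $O(\eta^{-2}\log N)$ independent squares estimates all these variances to relative error $\eta$. Multiplication by $\mathbf U\ge0$ preserves relative error.

For the transposes, first compute $\mathbf U^\top\mathbf f$, replacing any negative entries caused by numerical error by zero. Then use the same estimator with $\mathbf V^\top$. ∎

### 4.4 Accuracy and Complexity

**Lemma 7.** Algorithm 2 takes $\tilde O(m/\epsilon^2)$ time. Except with negligible probability, its output satisfies $|\mathbf y-\mathbf q|\le\epsilon\mathbf q$.

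*Proof.* Since $\mathbf q/2\le\mathbf w\le3\mathbf q$, we have $\boldsymbol\phi_\tau/4\le\mathbf v_\tau\le6\boldsymbol\phi_\tau$. By Lemma 6,
$$(\mathbf K_\tau+\mathbf N_\tau)\mathbf w\le2\mathbf v_\tau+3\boldsymbol\phi_\tau\le14\,\mathbf v_\tau. \tag{9}$$
So every row of $\boldsymbol\Gamma$ has $\ell_1$ norm at most $14$.

*Accuracy.* We maintain the invariant $|\mathbf y-\mathbf q|\le\rho\mathbf w$, which holds initially. Under it, the entrywise quotient $\mathbf z^*=(\mathbf q-\mathbf y)/(\rho\mathbf w)$ lies in $[-1,1]^n$. By (2), $\boldsymbol\Gamma\mathbf z^*=\mathbf g$.

The vector $\mathbf z_k$ minimizes $\mathbf a_k^\top\mathbf z$ over the cube. Hence $\mathbf p_k^\top\boldsymbol\Gamma\mathbf z_k\le\mathbf p_k^\top\mathbf g+2\gamma$, and so $\mathbf p_k^\top\boldsymbol\ell_k\le4\gamma$. Also $\|\boldsymbol\ell_k\|_\infty\le30$.

Exponential weights with $r$ experts, step size $\alpha$ and gains in $[-30,30]$ has average regret at most $\ln r/(\alpha k^*)+450\alpha$ on every sequence [4, Theorem 2.2]. For our parameters this is at most $\gamma$. Every coordinate of the average of the $\boldsymbol\ell_k$ is therefore at most $5\gamma$. Since the rows occur with both signs,
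$$\|\boldsymbol\Gamma(\bar{\mathbf z}-\mathbf z^*)\|_\infty\le7\gamma.$$

The new error is $\boldsymbol\delta=\rho\,\mathbf w\circ(\bar{\mathbf z}-\mathbf z^*)$. It satisfies $|\mathbf R_\tau\boldsymbol\delta|\le7\gamma\rho\,\mathbf v_\tau\le42\gamma\rho\,\boldsymbol\phi_\tau$. Theorem 1 gives
$$|\boldsymbol\delta|\le48\Lambda^3\cdot42\gamma\rho\,\mathbf q=\rho\mathbf q/4\le\rho\mathbf w/2.$$
This preserves the invariant. At termination, $|\mathbf y-\mathbf q|\le\epsilon\mathbf w/3\le\epsilon\mathbf q$.

*Time.* Split signed vectors into their positive and negative parts, and apply Lemma 6 with fresh randomness each time. By (9), relative accuracy $\eta=\gamma/50$ suffices for the $\ell_\infty$ estimate of $\boldsymbol\Gamma\mathbf z_k$ and for the $\ell_1$ estimate of $\boldsymbol\Gamma^\top\mathbf p_k$. Since $|\mathbf y|\le3\mathbf w$, accuracy $\eta=\gamma\rho/50$ suffices for $\hat{\mathbf g}$. Negligible additive errors are harmless because $\mathbf v_\tau\ge1/(4L)$.

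As $1/\gamma$ and $k^*$ are $\tilde O(1)$, a round costs $\tilde O(m/\rho^2)$. Summing over the rounds gives the bound. ∎

**Theorem 2.** For every weighted undirected graph and every $c\in(0,1)$, RPMT runs in $\tilde O(m/\epsilon^2)$ time. With probability at least $1-1/n$, it returns an $\epsilon$-approximate SimRank embedding of dimension $O(\epsilon^{-2}\log n)$.

Within the same bounds, Lines 3–5 with $\mathbf y=2\cdot\mathbf 1$ return a matrix $\mathbf H$ such that, for all $u,v$,
$$\big|\langle\mathbf H[u],\mathbf H[v]\rangle-\mathbf C[u,v]\big|\le\epsilon\sqrt{\mathbf C[u,u]\,\mathbf C[v,v]}.$$

*Proof.* We have $\mathbf q(x)=\mathbb E[1-c^{T'}]$, where $T'\ge1$ is the first positive meeting time of two $\mathbf P$-walks from $x$. This is a nonnegative, nondecreasing, concave function of $1-c$, and it equals $1$ at $c=0$. One update of $c'$ therefore multiplies each entry of $\mathbf q$ by a factor in $[1/2,1]$. An estimate within $1\pm\frac12$ of the old vector thus meets the input condition of Algorithm 2 for the new one.

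There are $O(\Lambda)$ calls. By Lemma 7, they end with $\mathbf y\in(1\pm\epsilon/4)\mathbf q$.

Let $\boldsymbol\psi_u$ be the concatenation over $j$ of the vectors $\sqrt{\omega_j/2}\;\mathbf B^{a_j}[u]\circ\sqrt{\mathbf y}$. By (1), (7) and Lemma 4,
$$\|\boldsymbol\psi_u-\boldsymbol\psi_v\|^2\in(1\pm\epsilon/4)(1-\mathbf S[u,v]),$$
up to negligible additive error. That error is absorbed because $1-\mathbf S[u,v]\ge1/L$ for $u\ne v$.

The row $\mathbf H[u]$ is a Gaussian projection of $\boldsymbol\psi_u$ to $d$ dimensions. By the Johnson–Lindenstrauss lemma [9], it preserves all squared distances within $1\pm\epsilon/4$ with probability at least $1-1/(2n)$. By Lemma 5, computing $\mathbf H$ takes $\tilde O(md)$ time.

For $\mathbf y=2\cdot\mathbf 1$, the Gram matrix of the $\boldsymbol\psi_u$ is $\mathbf C$ up to negligible error, and $\mathbf C[u,u]\ge1$. Apply the Johnson–Lindenstrauss lemma to the sums and differences of the normalized vectors. ∎

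Any one value can be read from the embedding in $O(\epsilon^{-2}\log n)$ time, independently of $c$.

## 5 Meeting Times and Directed Graphs

### 5.1 Expected Meeting Times

Since the running time is polylogarithmic in $L$, we can choose a horizon much longer than every expected meeting time. We also treat the asynchronous meeting time $M^{\mathrm a}(u,v)$ used in [1], where one uniformly chosen walker moves at each step.

**Theorem 3.** Let $G$ be connected and undirected. In $m\epsilon^{-2}\operatorname{polylog}(nW/\epsilon)$ time one can compute an embedding of dimension $O(\epsilon^{-2}\log n)$ such that, with probability at least $1-1/n$,
$$\|\mathbf H[u]-\mathbf H[v]\|^2\in(1\pm\epsilon)\,M(u,v)\qquad\text{whenever }M(u,v)<\infty.$$
The same holds for $M^{\mathrm a}$, for all pairs.

*Proof.* The pair of walkers performs a random walk on a graph with $n^2$ nodes, edge weights at least $1$, and total degree at most $n^4W^2$. Within a component, commute time equals total degree times effective resistance [5]. Hence every finite $M(u,v)$ is at most $M^*=n^6W^2$.

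Let $T=T_{uv}$ have finite mean. The Markov property gives
$$\mathbb E\binom T2\le\sum_{t\ge0}\mathbb E\big[(T-t)\,\mathbb 1[T>t]\big]\le M^*\,\mathbb E\,T.$$
Moreover, $T-(1-c)\binom T2\le(1-c^T)/(1-c)\le T$. For $L=4M^*/\epsilon$ we obtain
$$(1-\epsilon/4)\,M(u,v)\le L\,(1-\mathbf S[u,v])\le M(u,v).$$
Apply Theorem 2 with accuracy $\epsilon/4$ and scale the embedding by $\sqrt L$.

The asynchronous pair walk has transition matrix $\mathbf Q=\frac12(\mathbf P\otimes\mathbf I+\mathbf I\otimes\mathbf P)$. The same resistance argument gives $M^{\mathrm a}\le2M^*$. Put $\theta=\epsilon/(12M^*)$ and add a self-loop of weight $(1/\theta-1)\mathbf D[u,u]$ at each node $u$. The new transition matrix is $\mathbf P_\theta=(1-\theta)\mathbf I+\theta\mathbf P$, and
$$\mathbf I-\mathbf P_\theta\otimes\mathbf P_\theta=2\theta(1-\theta)(\mathbf I-\mathbf Q)+\theta^2(\mathbf I-\mathbf P\otimes\mathbf P).$$

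Apply this operator to $M^{\mathrm a}$, which vanishes on the diagonal. Off the diagonal, $(\mathbf I-\mathbf Q)M^{\mathrm a}=1$, so the result lies in $2\theta(1\pm\epsilon/4)$. Restricted to off-diagonal pairs, the operator has a nonnegative inverse, which maps $\mathbf 1$ to the meeting times $M_\theta$ of $\mathbf P_\theta$. Therefore $M^{\mathrm a}\in2\theta(1\pm\epsilon/4)M_\theta$. Apply the first part to the new graph with accuracy $\epsilon/4$, and scale by $\sqrt{2\theta}$. ∎

### 5.2 Directed Graphs at High Precision

Repeated squaring does not apply directly to SimRank, because its recurrence resets the diagonal after every step. Theorem 1 removes this obstacle.

**Theorem 4.** For every directed graph and every $c\in(0,1)$, all values $1-\mathbf S[u,v]$ can be computed deterministically to relative error $\epsilon$ using $\operatorname{polylog}(N)$ multiplications of $n\times n$ matrices and $\tilde O(n^2)$ further operations.

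*Proof.* Let $\mathcal L_\tau(\mathbf Y)=\sum_{s<\tau}\mathbf B^s\mathbf Y(\mathbf B^s)^\top$. The doubling identity
$$\mathcal L_{2\tau}(\mathbf Y)=\mathcal L_\tau(\mathbf Y)+\mathbf B^\tau\mathcal L_\tau(\mathbf Y)(\mathbf B^\tau)^\top,$$
used in [20], evaluates it for $\tau\in\mathcal T$ with $O(\Lambda)$ matrix products.

The vector $\mathbf K_\tau\mathbf f$ is the diagonal of $\mathcal L_\tau(\operatorname{diag}\mathbf f)$. Replacing $\mathbf B$ by $\mathbf B^\top$ gives $\mathbf K_\tau^\top\mathbf f$. Since $\mathbf K-\mathbf K_h$ is negligible, we can also apply $\mathbf R_\tau$ and $\mathbf R_\tau^\top$ with negligible error.

Use these products in Lines 1–2 of Algorithm 1. The accuracy analysis of those lines does not use undirectedness, and they request only $\operatorname{polylog}(N)$ products. Finally, compute $\mathbf Y=\mathcal L_h(\operatorname{diag}\mathbf y)$ and output $\frac12(\mathbf Y[u,u]+\mathbf Y[v,v])-\mathbf Y[u,v]$. The guarantee follows from (1). ∎

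With the reductions in Theorem 3 and any fast matrix multiplication algorithm, this also gives all meeting times of an undirected graph in subcubic time, with polylogarithmic dependence on $1/\epsilon$.

## 6 Conclusion

On undirected graphs, a random projection computed in $\tilde O(m/\epsilon^2)$ time represents all SimRank values at any horizon, or all expected meeting times, with a relative error guarantee. The first-meeting constraint costs only polylogarithmic factors, because the multiscale equations for the diagonal correction are stable for every Markov chain.

The results are theoretical. We have not optimized the logarithmic factors or evaluated an implementation. It remains open whether directed graphs admit a nearly linear-time embedding. Theorem 1 already covers them, so what is missing is a directed counterpart of Section 4.3.
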